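\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\DA}{\Delta_{\mathcal A}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\tTh}{\widetilde\Theta}

\title{Competing Bandits in Random Matching Markets:\\ Optimal Regret and the Cost of One Extra Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a random matching market needs to learn a stable matching from bandit feedback when neither side knows its preferences. The market has $N$ users and $K\ge N$ arms. Its mean rewards are independent, with arbitrary densities on $[0,1]$ that are bounded above and below, and the noise is Gaussian. Up to logarithmic factors, the optimal expected number of unstable rounds among the first $T$ is $\min\{T,N^3+\sqrt T\}$ if $K=N$, and $\min\{T,NK\sqrt T\}$ if $K>N$. One extra arm therefore raises the time to stability from $N^3$ to $N^4$ and multiplies the long-run regret by $N^2$. A polynomial-time algorithm based on super-stability attains both rates without knowing the densities. In a balanced market, every policy needs about $N^4$ rounds to learn the Gale--Shapley matching, and the matchings that can be learned in about $N^3$ rounds give all agents on both sides nearly their best reward. The results rest on a new law for the admissible gap of Basu (2025) in random markets.
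\end{abstract}

\section{Introduction}
Bandit learning in two-sided matching markets models platforms whose participants discover their preferences by being matched~\cite{das,liu20,ucbd3,ucbd4,kong,pagare,zhang}. There are $N$ users and $K\ge N$ arms. In each round a matching is played, and the matched agents observe noisy rewards. The aim is to reach a stable matching, one in which no user and arm prefer each other to their partners~\cite{gs}.

Known guarantees are stated in terms of reward gaps. Methods that learn the rankings and then run Gale--Shapley have regret $O(K\log T/\Delta_{\min}^2)$, where $\Delta_{\min}$ is the smallest gap in a ranking. Basu~\cite{basu} observed that a super-stable matching of the partially learned rankings is already stable, and replaced $\Delta_{\min}$ by a larger \emph{admissible gap} $\DA$. Gaps shrink as a market grows, so these bounds leave three questions open. How long does a typical large market take to become stable? Is it much easier to learn \emph{some} stable matching than the Gale--Shapley one? Is $\DA$ the true measure of difficulty?

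We answer these questions for random markets, the standard model of a typical market~\cite{kmp,pittel92,akl}. We allow each mean reward to have its own density. Our measure is the binary stable regret of~\cite{basu}, the number of rounds in which the matching is unstable. Up to logarithmic factors, its optimal expected value is
\begin{equation}\label{eq:rate}
\mathcal R(N,K,T)=
\begin{cases}
\min\{T,\;N^3+\sqrt T\} & \text{if } K=N,\\
\min\{T,\;NK\sqrt T\} & \text{if } K>N.
\end{cases}
\end{equation}

Here is the intuition. A balanced random market has many stable matchings. If users fall short of their best reward by about $u$ and arms by about $v$, then $uv\approx1/N$, and every such trade-off occurs. About $N^2(u+v)\Delta$ pairs come within $\Delta$ of blocking such a matching. The Gale--Shapley matching has $v\approx1$, so it requires accuracy $N^{-2}$. A matching with $u\approx v$ requires only accuracy $N^{-3/2}$, and a near-tie that threatens it can usually be avoided by moving to another stable matching. With one extra arm, every stable matching has $v=1$, and both advantages disappear. Uniqueness of the stable matching is often assumed in order to simplify learning~\cite{ucbd3,ucbd4}. In random markets it is multiplicity that makes learning fast.

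The paper makes three contributions.

\paragraph{The law of the admissible gap:} We show that $\P(\DA\le\Delta)$ is of order $\min\{1,N^6\Delta^4+\Delta\}$ in balanced markets and $\min\{1,NK\Delta\}$ in unbalanced ones, up to logarithmic factors (Theorem~\ref{thm:gap}). A balanced market thus has $\DA\approx N^{-3/2}$, whereas $\Delta_{\min}\approx N^{-3}$.

\paragraph{An optimal algorithm:} We keep the super-stability test of~\cite{basu} and change the exploration rule. The new algorithm retains the regret bound of~\cite{basu} on every market, up to a constant. On almost all random markets it replaces the factor $K$ in front of $\DA^{-2}$ by a polylogarithmic one, and it attains~\eqref{eq:rate} (Theorem~\ref{thm:upper}).

\paragraph{Matching lower bounds:} No policy beats~\eqref{eq:rate}, even with knowledge of the densities and the horizon (Theorem~\ref{thm:lower}). We also bound which stable matchings can be learned by a given time (Theorem~\ref{thm:select}). In a balanced market, any method that targets the user-optimal matching loses a factor of $N$ in time.

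\section{Problem Formulation}\label{sec:problem}
We use the centralized model of~\cite{basu}, with $1\le N\le K$ and $K,T\ge2$. User $i$ has mean reward $\mu_{i,j}\in[0,1]$ for arm $j$, and arm $j$ has mean reward $\gamma_{j,i}\in[0,1]$ for user $i$. Every partner is preferred to being unmatched. In round $t$ the platform plays a matching $m(t)$ and observes both means of each matched pair with independent additive noise. The noise is $1$-subgaussian in our upper bounds and standard Gaussian in our lower bounds. The \emph{binary stable regret} is
\[
R_{0/1}(T)=\#\{t\le T: m(t)\text{ is not stable}\}.
\]
Its expectation bounds the pessimal stable regret of every user and arm~\cite{basu}.

\begin{definition}[Random Market]
Fix $\phi\ge1$. In a random market the $2NK$ means are independent, and each has a density on $[0,1]$ with values in $[1/\phi,\phi]$. The densities may all be different. We write $\BR(T)$ for the expectation of $R_{0/1}(T)$ over the market, the noise and the policy.
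\end{definition}
The case $\phi=1$ gives uniformly random preferences.

It is convenient to work with \emph{costs}. For an edge $e=(i,j)$ let $X_e=1-\mu_{i,j}$ and $Y_e=1-\gamma_{j,i}$. Almost surely all costs are distinct and lie in $(0,1)$. For a matching $M$, let $x_i(M)$ and $y_j(M)$ be the costs that user $i$ and arm $j$ incur in $M$, with the value $1$ for an unmatched agent. The pair $(i,j)$ \emph{blocks} $M$ if $X_{ij}<x_i(M)$ and $Y_{ij}<y_j(M)$, and $M$ is \emph{stable} if no pair blocks it. A stable matching covers all users.

Put $x(M)=\max_ix_i(M)$ and $y(M)=\max_jy_j(M)$. We say that $M$ \emph{lies in the box} $(u,v)$ if $x(M)\le u$ and $y(M)\le v$. Its edges then belong to
\[
G(u,v)=\{e: X_e\le u,\ Y_e\le v\}.
\]

\textbf{Conventions:} The positive constants $c,C,C_0,\dots$ depend only on $\phi$, and unnumbered ones may change from line to line. The symbols $\tO,\tOm,\tTh$ hide such constants and fixed powers of $\log(KT)$, $\log(Kt)$ or $\log(K/\Delta)$, according to the variables present. Many statements involve a free parameter $L\ge2\log K$. We call an event \emph{likely} if it fails with probability at most $K^Ce^{-L}$.

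\subsection{Super Stable Matching and the Admissible Gap}
A \emph{partial rank} gives each agent a strict partial order on the other side. A matching is \emph{super-stable} for it if every pair outside the matching has an endpoint that ranks its own partner strictly above the other endpoint~\cite{irving}. The Extended Gale--Shapley procedure finds a super-stable matching, or reports that none exists, in polynomial time~\cite{cseh,basu}.

A partial rank is \emph{admissible} if all its comparisons are correct and it has a super-stable matching. Such a matching is stable. The \emph{admissible gap} $\DA$ is the maximum, over admissible ranks, of the smallest reward gap among the comparisons in the rank~\cite{basu}. We use the following equivalent form.

\begin{lemma}\label{lem:margin}
Define the margin of a matching by
\[
\mar(M)=\min_{(i,j)\notin M}\max\{X_{ij}-x_i(M),\,Y_{ij}-y_j(M)\}.
\]
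Then $\DA$ is the largest margin of a stable matching.
\end{lemma}

\section{Admissible Gap of a Random Market}
We first locate the stable matchings. For uniform preferences, Pittel~\cite{pittel92} showed that the total ranks of the two sides lie near a hyperbola. We need a version for the worst-off agents that allows unequal densities and any imbalance.

\begin{proposition}[Hyperbola Bound]\label{prop:hyp}
Let $\Lambda=C_0L^3$ for a large enough constant $C_0$. The following events are likely.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every stable matching $M$ satisfies $x(M)\,y(M)\le\Lambda/K$.
\item If $K=N$, then for every power of two $v\in(\Lambda/N,1)$ some stable matching lies in the box $(\Lambda/(Nv),v)$.
\end{enumerate}
\end{proposition}
If $K>N$ then $y(M)=1$, so (a) confines all stable matchings to the single box $(\Lambda/K,1)$. If $K=N$ then (b) offers a whole range of boxes.

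The obstacle to learning is a near-tie on which stability depends.

\begin{definition}[Pivot]
Let $M$ be stable, $(i,a)\in M$ and $b\ne a$. The pair $(i,b)$ is a \emph{user $\Delta$-pivot} of $M$ if $|X_{ia}-X_{ib}|\le\Delta$ and exchanging these two costs makes $(i,b)$ the only pair that blocks $M$. Arm $\Delta$-pivots are defined symmetrically. Let $Z_\Delta(M)$ count the pivots of both kinds, and let $Z^*_\Delta$ be its minimum over stable $M$.
\end{definition}
A matching with a $\Delta$-pivot has margin at most $\Delta$. Hence $Z^*_\Delta\ge1$ implies $\DA\le\Delta$.

\begin{theorem}[Law of the Admissible Gap]\label{thm:gap}
For $0<\Delta\le1$, both $\P(\DA\le\Delta)$ and $\P(Z^*_\Delta\ge1)$ are $\tTh(p(\Delta))$, where
\[
p(\Delta)=
\begin{cases}
\min\{1,\;N^6\Delta^4+\Delta\} & \text{if } K=N,\\
\min\{1,\;NK\Delta\} & \text{if } K>N.
\end{cases}
\]
Moreover, with probability tending to one as $N\to\infty$, we have $\DA=\tTh(N^{-3/2})$ if $K=N$ and $\DA=\tTh(N^{-2})$ if $K=N+1$.
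\end{theorem}
The fourth power arises because a small admissible gap requires a near-tie in every box of Proposition~\ref{prop:hyp}(b). Either one near-tie belongs to many boxes, or there are several near-ties. Appendix~\ref{app:gap} sums over these possibilities.

\section{Centralized Two-Sided Matching Bandit}
Let $n_e(t)$ be the number of plays of edge $e$ before round $t$. As in~\cite{basu}, each of the two means of $e$ gets a confidence interval centered at its empirical mean, with radius
\[
r_e(t)=\sqrt{6\log(t)/n_e(t)}.
\]
The interval is the whole line if $n_e(t)=0$. An agent ranks one partner above another when the first interval lies strictly above the second. This defines the partial rank $P(t)$.

By Proposition~\ref{prop:hyp}, an edge with $X_eY_e\gg1/K$ is far from blocking any stable matching and needs few samples. We therefore weight each edge by an optimistic estimate of this product. With $\mu\text{-}ucb_e(t)$ and $\gamma\text{-}ucb_e(t)$ the upper ends of its two intervals, let
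\begin{equation}\label{eq:weight}
\begin{gathered}
\underline X_e(t)=\max\{\tfrac1K,\,1-\mu\text{-}ucb_e(t)\},\qquad
\underline Y_e(t)=\max\{\tfrac1K,\,1-\gamma\text{-}ucb_e(t)\},\\
W_e(t)=\max\{1,\,K\,\underline X_e(t)\,\underline Y_e(t)\}.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Extended Gale--Shapley with Weighted Exploration}\label{alg:main}
$k\gets0$\;
\For{$t\ge1$}{
Run Extended Gale--Shapley on $P(t)$\;
\uIf{it returns a super-stable matching}{play that matching\;}
\uElseIf{$k$ is even}{
\emph{Round-robin round:} match each user $i$ to arm $1+((i+k/2)\bmod K)$\;
$k\gets k+1$\;}
\Else{
\emph{Greedy round:} scan the edges in nondecreasing order of $n_e(t)W_e(t)$, keep each edge that is disjoint from those already kept, and play the result\;
$k\gets k+1$\;}
Update the counts, intervals and weights~\eqref{eq:weight}\;
}
\end{algorithm}

Algorithm~\ref{alg:main} takes polynomial time per round. It does not use $T$, $\phi$ or the densities.

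\subsection{Regret Upper Bound}
\begin{theorem}[Regret Upper Bound]\label{thm:upper}
Algorithm~\ref{alg:main} has the following guarantees. In (i) and (ii) the market is fixed and the expectation is over the noise.
\begin{enumerate}[label=(\roman*),noitemsep]
\item On every market with strict preferences, $\E[R_{0/1}(T)]=O(K\log(T)/\DA^2+NK)$.
\item It is likely that a random market satisfies $\E[R_{0/1}(T)]\le CL^5(\DA^{-2}+K^2)\log T$ for all $T$.
\item $\BR(T)=\tO(\mathcal R(N,K,T))$.
\end{enumerate}
\end{theorem}

\textbf{Regret Comparison:} By (ii) and Theorem~\ref{thm:gap}, the regret on all but a vanishing fraction of balanced markets is at most $N^3\,\mathrm{polylog}(N)\log T$. Table~\ref{tab:compare} compares this with earlier guarantees for two-sided uncertainty.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Algorithm} & \textbf{Target} & \textbf{Rounds off target}\\\hline
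Explore-then-Gale--Shapley~\cite{pagare,zhang} & user-optimal matching & bound $K/\Delta_{\min}^2\approx N^7$\\\hline
E-PSM~\cite{athan}, or any other policy & user-optimal matching & at least $N^4$ (Theorem~\ref{thm:select})\\\hline
Extended GS with round-robin~\cite{basu} & any stable matching & bound $K/\DA^2\approx N^4$\\\hline
Algorithm~\ref{alg:main} & any stable matching & at most $N^3$ (Theorem~\ref{thm:upper})\\\hline
Any policy & any stable matching & at least $N^3$ (Theorem~\ref{thm:select})\\\hline
\end{tabular}
\caption{A typical balanced random market at a long horizon, with logarithmic factors omitted. The value $\Delta_{\min}\approx N^{-3}$ is the birthday bound for $2N$ lists of length $N$.}
\label{tab:compare}
\end{table}

\section{Regret Lower Bound}
Our lower bounds hold at every finite time and for every policy, including those that know the densities and the horizon. They come from one inequality. A policy cannot tell on which side of a pivot the market lies, so it cannot reliably play stable matchings that have pivots.

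\begin{lemma}[Pivot Inequality]\label{lem:swap}
For every policy, every round $t$ and every $\Delta\le1/\sqrt{tL}$,
\[
\E\big[Z_\Delta(m(t))\,\mathbf 1\{m(t)\text{ is stable}\}\big]\le C\,\P(m(t)\text{ is unstable})+K^Ce^{-L}.
\]
\end{lemma}

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
In every random market, every policy has $\BR(T)=\tOm(\mathcal R(N,K,T))$. Hence the optimal regret is
\[
\tTh(\mathcal R(N,K,T))=\tTh\big(\E\min\{T,\DA^{-2}\}\big).
\]
If $K=N$ and $M^U$ is the user-optimal stable matching, then every policy also satisfies
\[
\sum_{t\le T}\P(m(t)\ne M^U)=\tOm\big(\min\{T,N^2\sqrt T\}\big).
\]
\end{theorem}

The next theorem shows that the initial delay affects almost every market.

\begin{theorem}[Learnable Stable Matchings]\label{thm:select}
Every policy satisfies the following in every round $t$. If $K>N$, then
\begin{equation}\label{eq:s0}
\P(m(t)\text{ is stable})=\tO\Big(\frac{\sqrt t}{NK}+\frac1N\Big).
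\end{equation}
If $K=N$, then for every $w\in(0,1]$,
\begin{align}
\P(m(t)\text{ is stable})&=\tO\Big(\frac{\sqrt t}{N^{3/2}}+\frac1N\Big),\label{eq:s1}\\
\P(m(t)\text{ is stable and gives some agent cost above }w)&=\tO\Big(\frac{\sqrt t}{N^2w}+\frac1N\Big),\label{eq:s2}\\
\P(m(t)=M^U)&=\tO\Big(\frac{\sqrt t}{N^2}+\frac1N\Big).\label{eq:s3}
\end{align}
\end{theorem}

\paragraph{Remarks on the Lower Bounds:}\mbox{}

$\diamond$ \textbf{Time to stability:} Fix $\varepsilon>0$ and let $N\to\infty$. In a balanced market, a matching played before round $N^{3-\varepsilon}$ is unstable with probability tending to one. Algorithm~\ref{alg:main} is stable in all but a vanishing fraction of its first $N^{3+\varepsilon}$ rounds. For $K=N+1$ both statements hold with $4$ in place of $3$.

$\diamond$ \textbf{Learning selects among stable matchings:} Suppose that a policy is stable with high probability in round $t=N^{3+o(1)}$ of a balanced market. By~\eqref{eq:s2}, with high probability its matching gives every user and every arm mean reward at least $1-N^{-1/2+o(1)}$. This holds whichever side the policy was designed to favor.

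$\diamond$ \textbf{Richer feedback does not help:} The proofs give the policy a sample of every mean in every round. Observing only one matching per round therefore costs at most logarithmic factors.

\section{Conclusion and Future Work}
We determined the optimal binary stable regret of a random market for all $N$, $K$ and $T$, up to logarithmic factors. It is governed by $\DA^{-2}$, with no additional factor of $K$. The freedom to choose among stable matchings gives a polynomial gain in balanced markets, and one extra arm removes that gain.

We have not optimized the logarithms, and our algorithm is centralized. Our proofs use independence of the means and both bounds on their densities. Strong common values, or densities that vanish near the best reward, may lead to other exponents. It is also open whether $N^{3/2}\DA$ has a limiting distribution for uniform preferences.

\begin{thebibliography}{99}\small
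\bibitem{das} S.~Das and E.~Kamenica. Two-sided bandits and the dating market. \emph{IJCAI}, 2005.
\bibitem{liu20} L.~T. Liu, H.~Mania, and M.~I. Jordan. Competing bandits in matching markets. \emph{AISTATS}, 2020.
\bibitem{ucbd3} A.~Sankararaman, S.~Basu, and K.~A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. \emph{AISTATS}, 2021.
\bibitem{ucbd4} S.~Basu, K.~A. Sankararaman, and A.~Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. \emph{ICML}, 2021.
\bibitem{kong} F.~Kong and S.~Li. Player-optimal stable regret for bandit learning in matching markets. \emph{SODA}, 2023.
\bibitem{pagare} T.~Pagare and A.~Ghosh. Explore-then-commit algorithms for decentralized two-sided matching markets. \emph{ISIT}, 2024.
\bibitem{zhang} Y.~Zhang and Z.~Fang. Decentralized two-sided bandit learning in matching market. \emph{UAI}, 2024.
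\bibitem{gs} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1), 1962.
\bibitem{basu} S.~Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
\bibitem{kmp} D.~E. Knuth, R.~Motwani, and B.~Pittel. Stable husbands. \emph{Random Structures \& Algorithms}, 1(1), 1990.
\bibitem{pittel92} B.~Pittel. On likely solutions of a stable marriage problem. \emph{Annals of Applied Probability}, 2(2), 1992.
\bibitem{akl} I.~Ashlagi, Y.~Kanoria, and J.~D. Leshno. Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy}, 125(1), 2017.
\bibitem{irving} R.~W. Irving. Stable marriage and indifference. \emph{Discrete Applied Mathematics}, 48(3), 1994.
\bibitem{cseh} \'A.~Cseh and A.~Juhos. Pairwise preferences in the stable marriage problem. \emph{ACM Transactions on Economics and Computation}, 9(1), 2021.
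\bibitem{athan} A.~Athanasopoulos, A.-M. George, and C.~Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.
\bibitem{islands} L.~W. Liu, Z.~Wang, J.~Etesami, and S.~Li. Islands of stability: Tractable lattice structures for no-regret learning of super-stable matchings. arXiv:2611.37236, 2026.
\bibitem{lai} T.~L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 15(3), 1987.
\bibitem{cai} L.~Cai and C.~Thomas. The short-side advantage in random matching markets. \emph{SOSA}, 2022.
\bibitem{abz} I.~Ashlagi, M.~Braverman, and G.~Zhao. Welfare distribution in two-sided random matching markets. arXiv:2302.08599, 2023.
\bibitem{pittel19} B.~Pittel. On random stable matchings: cyclic matchings with strict preferences and two-side matchings with partially ordered preferences. arXiv:1911.07425, 2019.
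\bibitem{boehmer} K.~Boehmer and N.~Boehmer. Worst- and average-case robustness of stable matchings: (Counting) complexity and experiments. arXiv:2408.09160, 2024.
\bibitem{ads} D.~Ahlberg, M.~Deijfen, and M.~Sfragara. Mean field stable matchings. arXiv:2406.04911, 2024.
\bibitem{rudov} K.~Rudov. Fragile stable matchings. arXiv:2403.12183, 2024.
\bibitem{bv} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4), 2006.
\bibitem{dr} D.~Dubhashi and D.~Ranjan. Balls and bins: A study in negative dependence. \emph{Random Structures \& Algorithms}, 13(2), 1998.
\bibitem{gi} D.~Gusfield and R.~W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\end{thebibliography}

\appendix
\section{Related Work}
\paragraph{Bandit Learning in Matching Markets:} The problem goes back to~\cite{das}, and regret guarantees begin with~\cite{liu20}. Two-sided uncertainty is treated in~\cite{pagare,zhang}. The closest work is~\cite{basu}. We take from it the model, the binary regret, the admissible gap and the rule of playing a super-stable matching whenever one exists. That paper also gives an asymptotic lower bound for a fixed market, and asks for a better exploration rule than round-robin. Athanasopoulos, George and Dimitrakakis~\cite{athan} use elimination and a related gap to learn the user-optimal matching. Liu, Wang, Etesami and Li~\cite{islands} use super-stability with comparison feedback. These papers bound regret in terms of the gaps of a given market. Averaging bandit regret over a prior is classical~\cite{lai}.

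\paragraph{Random Matching Markets:} For uniform preferences, the hyperbola law is due to Pittel~\cite{pittel92}, and the effect of one extra agent on the stable set is due to Ashlagi, Kanoria and Leshno~\cite{akl}; see also~\cite{cai}. Ashlagi, Braverman and Zhao~\cite{abz} describe the empirical distribution of ranks under heterogeneous logit preferences. Proposition~\ref{prop:hyp} is a coarse, worst-agent counterpart of these results. Its proof uses the device of Knuth, Motwani and Pittel~\cite{kmp}, in which one agent keeps rejecting proposals.

\paragraph{Robustness of Stable Matchings:} Pittel~\cite{pittel19} counts super-stable matchings for intersections of random linear orders, a different model of partial information. Sensitivity to perturbed preferences is studied computationally in~\cite{boehmer}, and for symmetric edge costs in~\cite{ads}. Simulations in~\cite{rudov} find that extremal stable matchings are especially fragile under rematching dynamics. Bounding the accuracy that a random instance requires through the probability of a near-tie is familiar from smoothed analysis~\cite{bv}.

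\section{Proofs of Preliminary Results}
We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item A sum $S$ of independent $[0,1]$-valued variables satisfies $\P(S>2\E S+L)\le e^{-L}$.
\item Let $J$ be a counting process with bounded rate, and let $A$ be the time integral of that rate. With probability at least $1-2e^{-L}$, we have $A/2-L\le J\le2A+L$ at all times. This is Ville's inequality for the martingales $\exp(\pm J-(e^{\pm1}-1)A)$.
\item Throw balls independently into bins, with possibly different distributions. If $b_i$ are the bin loads and $g_i$ are nonnegative and nonincreasing, then $\E\prod_ig_i(b_i)\le\prod_i\E g_i(b_i)$~\cite{dr}.
\item Giving each arm its best partner among several stable matchings yields a stable matching~\cite{gi}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $M$ be super-stable for an admissible rank whose comparisons all have gap at least $\Delta$. Each pair outside $M$ is rejected by one of these comparisons, so $\mar(M)\ge\Delta$. Conversely, let $M$ be stable. The true comparisons with gap at least $\mar(M)$ form a partial rank for which $M$ is super-stable.
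\end{proof}

\subsection{A proposal process}
For an arm $a$ and a cutoff $\tau\in[0,1)$, define the continuous-time process $\Pi(a,\tau)$ as follows. Each user $i$ has a \emph{pointer} $x_i$, initially $0$. Each arm $j$ has a \emph{record} $y_j$, initially $1$, and holds at most one user, initially none. A user who is not held is \emph{free}. The free user of lowest index is \emph{active}, and his pointer rises at unit speed.

When $x_i$ reaches $X_{ij}$, user $i$ proposes to $j$. If $Y_{ij}<y_j$, the record drops to $Y_{ij}$, and $j$ holds $i$ and releases its previous user. The exception is arm $a$: it updates its record in the same way, but holds $i$ only if also $Y_{ia}\le\tau$. The process stops when no user is free or a pointer reaches $1$. The elapsed time is $s=\sum_ix_i\le N$.

\begin{lemma}\label{lem:process}
For fixed $a$ and $\tau$, it is likely that $\max_ix_i\cdot\max_jy_j\le\Lambda/K$ at all times of $\Pi(a,\tau)$.
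\end{lemma}
\begin{proof}
We may assume $K\ge\Lambda$. Set
\[
\kappa=2\phi^3,\qquad s_0=6\kappa L,\qquad C_1=2688\kappa^4,\qquad u_0=c_1/L,\qquad d=2\phi Ku_0+L.
\]
Choose $c_1\le1/2$ small and then $C_0$ large, so that $d\le K/(2C_1L)$. By (F1) it is likely that every agent meets at most $d$ edges with $X_e\le u_0$.

The \emph{first stage} lasts until a pointer reaches $u_0$ or the process stops. Given the history, the costs of the edges with no proposal yet are independent. Each such $Y_{ij}$ has its prior law, and each such $X_{ij}$ has its prior law conditioned to exceed $x_i$. On $[0,1/2]$ the hazard rate of $X_{ij}$ lies in $[1/\phi,2\phi^2]$. So in the first stage, if the active user has not yet proposed to $j$, he makes a proposal to $j$ with $Y$-cost at most $y$ at a rate in $[y/\kappa,\kappa y]$, for every $y\le1$.

Let $s_r=2^rs_0$. Epoch $0$ is $[0,s_0]$, and epoch $r\ge1$ is $(s_{r-1},s_r]$. Below we use $O(K\log K)$ counting processes, all stopped at the end of the first stage. It is likely that (F2) holds for all of them. On these likely events we prove by induction on $r\ge0$:
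\begin{itemize}[noitemsep]
\item[$(A_r)$] In the first stage, up to time $s_r$, all pointers are at most $C_1Ls_r/K$.
\item[$(B_r)$] If the first stage lasts until $s_r$, all records are then at most $2^{-r}$.
\end{itemize}
During epoch $r$ all records are at most $2^{1-r}$. This is trivial for $r=0$ and follows from $(B_{r-1})$ otherwise.

\emph{A free user is soon held.} Let $z=1/(8\kappa s_r)$. Up to time $s_r$, proposals with $Y$-cost at most $z$ have integrated rate at most $K\kappa zs_r=K/8$. There are thus at most $K/4+L$ of them. The active user has proposed to at most $d$ arms. So at least $K-(K/4+L)-d-1\ge K/2$ arms other than $a$ have record above $z$ and no proposal from him. He therefore becomes held at rate at least $Kz/(2\kappa)=K/(16\kappa^2s_r)$.

\emph{Proof of $(A_r)$.} Fix a user $i$. In epoch $r$ he is released at rate at most $\kappa2^{1-r}$, which integrates to at most $2\kappa s_0$. He is thus released at most $4\kappa s_0+L$ times in the epoch, and becomes held at most once more than that. By (F2), his integrated rate of becoming held is at most $2(4\kappa s_0+2L+1)\le14\kappa s_0$. By the previous paragraph, he is active in epoch $r$ for time at most $224\kappa^3s_0s_r/K$. Adding the same bounds for earlier epochs gives $x_i\le448\kappa^3s_0s_r/K=C_1Ls_r/K$.

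\emph{Proof of $(B_r)$.} Fix an arm $j$. At most $d$ users propose to it by time $s_r$. By $(A_r)$ they are active for total time at most $dC_1Ls_r/K\le s_r/2$. In the remaining time, the active user has not proposed to $j$. So proposals to $j$ with $Y$-cost at most $2^{-r}$ have integrated rate at least $2^{-r}s_r/(2\kappa)=3L$. By (F2), one occurs. This completes the induction.

In epoch $r$ of the first stage we obtain
\[
\max_ix_i\cdot\max_jy_j\le C_1Ls_r2^{1-r}/K=12\kappa C_1L^2/K.
\]
If a pointer reaches $u_0$, all records are at that moment at most $12\kappa C_1L^3/(c_1K)$. Records never increase and pointers never exceed $1$. The lemma follows once $C_0\ge12\kappa C_1/c_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hyp}]
It is likely that the conclusion of Lemma~\ref{lem:process} holds simultaneously for all arms $a$, for $\tau=0$, and for all powers of two $\tau\in(\Lambda/N,1)$. Assume this.

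(a) Let $M$ be stable, and choose $(i,a)\in M$ with $X_{ia}=x(M)$. Run $\Pi(a,0)$, in which $a$ holds nobody. Say that a \emph{break} occurs when a user is refused or released by his partner in $M$.

Up to and including the first break, $x_k\le x_k(M)<1$ for all users $k$. Every proposal $(k,j)$ in this period has $X_{kj}\le x_k(M)$, so stability gives $Y_{kj}\ge y_j(M)$. This has three consequences in that period. First, $y_j\ge y_j(M)$ for all $j$. Second, no arm other than $a$ refuses or releases its partner in $M$. Third, arms unmatched in $M$ receive no proposal, so at most $N-1$ arms hold a user and the process cannot stop.

Hence a break occurs, and the first one is the refusal of $i$ by $a$. At that moment $x_i=x(M)$ and $\max_jy_j\ge y(M)$. Lemma~\ref{lem:process} gives (a).

(b) Run $\Pi(a,v)$. Until it stops, some user is free, so some arm holds nobody and has record above $v$. By Lemma~\ref{lem:process} and continuity, all pointers stay at most $\Lambda/(Nv)<1$. The process thus ends with a perfect matching $M^a$. Each arm holds its best proposer, and each user has proposed to every arm he prefers to his partner. So $M^a$ is stable, with $x(M^a)\le\Lambda/(Nv)$ and $y_a(M^a)\le v$.

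Apply (F4) to $M^1,\dots,M^N$. The resulting stable matching gives every arm cost at most $v$. Each of its edges comes from some $M^a$, so every user has cost at most $\Lambda/(Nv)$.
\end{proof}

\section{Proof of the Law of the Admissible Gap}\label{app:gap}
We prove $\P(\DA\le\Delta)=\tO(p(\Delta))$ and $\P(Z^*_\Delta\ge1)=\tOm(p(\Delta))$. For both we take $L=C\log(K/\Delta)$ with $C$ large. Error terms $K^Ce^{-L}$ are then at most $\Delta e^{-L/2}$. Since $p(\Delta)\ge\Delta$, they are negligible against $p(\Delta)$ divided by any fixed power of $L$. The lemmas of this section hold for every $L\ge2\log K$.

\subsection{Small gaps are rare}
A \emph{user tie} is a pair of distinct edges $e,f$ at one user with $|X_e-X_f|\le\Delta$. An \emph{arm tie} is a pair of distinct edges at one arm with $|Y_e-Y_f|\le\Delta$.

\begin{lemma}\label{lem:tie}
Let $\DA\le\Delta\le\min\{u,v\}$. If a stable matching lies in the box $(u,v)$, then some tie has both edges in $G(2u,2v)$.
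\end{lemma}
\begin{proof}
Let $M$ be that matching. By Lemma~\ref{lem:margin}, some $e=(i,j)\notin M$ has $X_e\le x_i(M)+\Delta$ and $Y_e\le y_j(M)+\Delta$. Thus $e\in G(2u,2v)$. By stability, either $X_e>x_i(M)$, or $j$ is matched and $Y_e>y_j(M)$. At that endpoint, $e$ forms a tie with the edge of $M$.
\end{proof}

\paragraph{Unbalanced markets.} We may assume $\Delta\le1/(NK)$. By Proposition~\ref{prop:hyp}(a), it is likely that all stable matchings lie in the box $(u,1)$ with $u=\Lambda/K$. The expected number of ties in $G(2u,2)$ is at most
\[
C(NK^2u\Delta+KN^2u^2\Delta)\le C\Lambda^2NK\Delta .
\]
Lemma~\ref{lem:tie} gives $\P(\DA\le\Delta)=\tO(NK\Delta)$.

\paragraph{Balanced markets.} Let $\rho$ be the power of two in $[\sqrt{\Lambda/N},2\sqrt{\Lambda/N})$. Put
\[
\epsilon=N^3\rho^3\Delta=\tTh(N^{3/2}\Delta),\qquad u_s=\rho2^s,\qquad v_s=\rho2^{-s}.
\]
For a small constant $c_2\le1$, let $h$ be the largest integer with
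\[
2^h\le\min\{1/(2\rho),\;c_2/(L\epsilon)\}.
\]
Suppose first that $h<0$. If $\epsilon>c_2/L$, then $p(\Delta)=\tOm(1)$ and there is nothing to prove. Otherwise $\rho>1/2$, so $N<16\Lambda$. By Lemma~\ref{lem:tie} with $u=v=1$, we then have $\P(\DA\le\Delta)\le CN^3\Delta=\tO(\Delta)$.

Now let $h\ge0$ and $I=\{-h,\dots,h\}$. Since $2^h\le\sqrt N$, we have $|I|\le2L$. Since $\Delta\le N^{-3/2}$, we also have
\begin{equation}\label{eq:slack}
2L\Delta\le2\Lambda/N\le2\rho^2\le u_{-h}=v_h .
\end{equation}
A tie \emph{covers} $s\in I$ if both its edges lie in $G(2u_s,2v_s)$. By Proposition~\ref{prop:hyp}(b), it is likely that each box $(u_s,v_s)$ with $s\in I$ contains a stable matching. On that event, Lemma~\ref{lem:tie} shows that $\DA\le\Delta$ forces every $s\in I$ to be covered. We bound the probability of such a covering.

\emph{Step 1: ties of different kinds rarely share an edge.} Suppose that a user tie $\{e,f\}$ covers $s$ and an arm tie $\{e,g\}$ covers $t$. Then $e,f,g$ are distinct, and
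\[
X_e\le2u_s,\quad Y_e\le2v_t,\quad |X_f-X_e|\le\Delta,\quad Y_f\le2v_s,\quad |Y_g-Y_e|\le\Delta,\quad X_g\le2u_t .
\]
For fixed edges and indices this has probability at most $C\rho^4\Delta^2$. There are at most $N^4|I|^2$ choices, so the total is $\tO(N^2\Delta^2)$. We may discard this event, because
\[
N^2\Delta^2=(N^6\Delta^4)^{1/3}\Delta^{2/3}\le N^6\Delta^4+\Delta .
\]

\emph{Step 2: reduction to edge-disjoint ties.} Say that a tie \emph{spans} $[s,t]$ if both its edges lie in $G(4u_s,4v_t)$. It then spans every subinterval too. Choose one covering tie for each index in $I$. Group the chosen ties into connected components under sharing an edge. By Step~1, each component consists of ties of one kind at one agent.

Let $s\le t$ be the smallest and largest indices whose ties lie in a given component. In a component of user ties, any two $X$-costs differ by at most $2L\Delta$. By~\eqref{eq:slack} they are all at most $4u_s$, so the tie chosen for $t$ spans $[s,t]$. In a component of arm ties, the tie chosen for $s$ spans $[s,t]$ by the symmetric argument.

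Keep this one tie from each component. The kept ties are edge-disjoint and their intervals cover $I$. After trimming the intervals and dropping redundant ones, we get a partition of $I$ into intervals $[s_1,t_1],\dots,[s_k,t_k]$ spanned by edge-disjoint ties.

\emph{Step 3: the sum over partitions.} The expected number of ties spanning $[s,t]$ is at most
\[
CN^3\Delta(u_sv_t^2+u_s^2v_t)=C\epsilon\,2^{-(t-s)}(2^{-t}+2^s)\le2^{-(t-s+1)}\psi(s,t),
\]
where $\psi(s,t)=C_2\,\epsilon\,2^{\max\{s,-t\}}$. Disjoint sets of edges have independent costs. So a given partition is spanned by edge-disjoint ties with probability at most $2^{-|I|}\prod_l\psi(s_l,t_l)$.

Put $\eta=C_2\epsilon2^h$, and choose $c_2$ so that $\eta\le1/(2L)$. Every factor $\psi(s_l,t_l)$ is at most $\eta$. We claim that
\begin{equation}\label{eq:prod}
\prod_{l=1}^k\psi(s_l,t_l)\le2C_2\,\epsilon\,2^{-h}\eta^{k-1}.
\end{equation}
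For $k=1$ the product is $C_2\epsilon2^{-h}$. For $k\ge2$, let $[s,t]$ be the part containing $0$, and assume by symmetry that $t\le|s|$. Then $t<h$. This part contributes $C_2\epsilon2^{-t}$, and the part starting at $t+1$ contributes $C_2\epsilon2^{t+1}$. Their product is $2C_2^2\epsilon^2=2C_2\epsilon2^{-h}\eta$. Bounding the other $k-2$ factors by $\eta$ proves~\eqref{eq:prod}.

There are $\binom{2h}{k-1}$ partitions with $k$ parts, and $(1+\eta)^{2h}\le e$. By the maximality of $h$, the total probability is at most
\[
C\epsilon\,2^{-3h}\le C\epsilon(\rho^3+L^3\epsilon^3)=\tO(\Delta+N^6\Delta^4).
\]
This proves $\P(\DA\le\Delta)=\tO(p(\Delta))$.

\subsection{Pivots are common}
The next lemma finds pivots that are shared by all stable matchings in a box. No union bound over matchings is needed.

\begin{lemma}\label{lem:pivot}
Let $u,v\in(0,1]$ satisfy $Kuv\ge1$, and let $D\ge\max\{Kuv,L\}$. For a small enough constant $c$, put
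\[
\lambda=c\,\frac ND\min\Big\{\frac1D,\frac\Delta u\Big\}.
\]
With probability at least $1-e^{-\lambda}-Ne^{-L}$, every stable matching $M$ in the box $(u,v)$ has $Z_\Delta(M)>\lambda$.
\end{lemma}
\begin{proof}
Let $G=G(u,v)$. The \emph{favorite} of an arm is its best neighbor in $G$, if it has one. Different arms have independent favorites.

Let $z=1/(2\phi^2Ku)\le v$. User $i$ is the favorite of arm $j$ whenever $(i,j)$ is the only edge of $G(u,z)$ at $j$. This has probability at least
\[
\phi^{-2}uz\,(1-N\phi^2uz)\ge1/(4\phi^4K).
\]
Let $H_i$ indicate that $i$ is the favorite of at least two arms. Since $K\ge2$, we get $\E H_i\ge c$.

Let $\mathcal D$ be the event that all users have degree at most $3\phi^2D$ in $G$. By (F1), $\P(\mathcal D^c)\le Ne^{-L}$. Condition on $G$ and on all $Y$-costs. This determines $\mathcal D$ and the favorites. The costs $X_e$ for $e\in G$ remain independent, with densities on $[0,u]$ between $1/(\phi^2u)$ and $\phi^2/u$.

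For each user with $H_i=1$, fix two arms whose favorite he is. Let $z'=u/(6\phi^4D)$. Call the user \emph{critical} if his costs for these two arms are at most $z'$ and differ by at most $\Delta$, and all his other edges in $G$ have $X$-cost above $z'$. On $\mathcal D$, the users with $H_i=1$ are critical independently, each with conditional probability at least
\[
q=\frac{z'\min\{z',\Delta\}}{2\phi^4u^2}\ge\frac cD\min\Big\{\frac1D,\frac\Delta u\Big\}.
\]
Let $S$ be the number of critical users. By (F3), for a small enough constant in $\lambda$,
\[
\E[e^{-S}\mathbf 1_{\mathcal D}]\le\E\prod_i(1-qH_i/2)\le\prod_i(1-q\,\E H_i/2)\le e^{-2\lambda}.
\]
Markov's inequality gives $\P(S\le\lambda)\le e^{-\lambda}+Ne^{-L}$.

It remains to show that $Z_\Delta(M)\ge S$ for every stable $M$ in the box. Let $i$ be critical, with arms $a,b$ named so that $X_{ia}<X_{ib}$. We have $M\subseteq G$, and $i$ and $a$ are each other's best neighbors in $G$. Stability therefore forces $(i,a)\in M$. Arm $b$ is unmatched or matched to a neighbor in $G$ other than its favorite, so $Y_{ib}<y_b(M)$. Thus $(i,b)$ blocks $M$ after $X_{ia}$ and $X_{ib}$ are exchanged.

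Any other new blocking pair would be $(i,j)$ with $j\notin\{a,b\}$, $X_{ij}<z'$ and $Y_{ij}<y_j(M)\le v$. This would be a third edge of $G$ at $i$ with $X$-cost below $z'$, which does not exist. So $(i,b)$ is a pivot.
\end{proof}

We now apply this to the families of stable matchings that we need.

\begin{lemma}\label{lem:families}
In each case below, every matching in the family $\mathcal F$ has more than $\lambda=c\Lambda^{-2}\min\{N,\beta\Delta\}$ pivots with the stated probability.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $K>N$, $\mathcal F$ is the set of all stable matchings, and $\beta=NK$.
\item $K=N$, $\mathcal F=\{M^U\}$, and $\beta=N^2$.
\item $K=N\ge2\Lambda$, $w\in[w_0,1]$ with $w_0=\sqrt{2\Lambda/N}$, $\mathcal F$ is the set of stable matchings outside the box $(w,w)$, and $\beta=N^2w$.
\item $K=N\ge2\Lambda$, $\mathcal F$ is the set of all stable matchings, and $\beta=N^2w_0$.
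\end{enumerate}
The probability is at least $1-e^{-\lambda}-K^Ce^{-L}$ in (a) and (b), and at least $1-CLe^{-\lambda}-K^Ce^{-L}$ in (c) and (d).
\end{lemma}
\begin{proof}
We combine the likely events of Proposition~\ref{prop:hyp} with Lemma~\ref{lem:pivot}, always taking $D=2\Lambda$.

In (a) and (b), the family lies in the box $(\min\{1,2\Lambda/K\},1)$. For (a) this is Proposition~\ref{prop:hyp}(a). For (b) it is trivial if $N\le2\Lambda$. Otherwise it follows from Proposition~\ref{prop:hyp}(b) with $v=1/2$, because $M^U$ is the best stable matching for every user. One application of Lemma~\ref{lem:pivot} proves each case.

For (c), suppose $y(M)>w$, and let $v$ be the power of two with $v/2<y(M)\le v$. By Proposition~\ref{prop:hyp}(a), $M$ lies in the box $(u,v)$ with $u=2\Lambda/(Nv)\le1$. For this box Lemma~\ref{lem:pivot} has parameter $c\Lambda^{-2}\min\{N,N^2v\Delta\}\ge\lambda$. There are at most $2L$ values of $v$. Matchings with $x(M)>w$ are handled by exchanging the two sides, which is allowed because $K=N$.

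For (d), take $w=w_0$ in (c) and add the box $(w_0,w_0)$. It has the same form, since $w_0=2\Lambda/(Nw_0)$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:gap}]
We use $1-e^{-\lambda}\ge\frac12\min\{1,\lambda\}$. For $K>N$, Lemma~\ref{lem:families}(a) gives $\P(Z^*_\Delta\ge1)=\tOm(p(\Delta))$. Let $K=N$, and put $Q=C\Lambda^2L$ with $C$ large.

Suppose that $N<Q$ or $\Delta\le Q/N^2$. Then $N^6\Delta^4\le Q^6\Delta$, so $p(\Delta)=\tO(\Delta)$. Also $N\Delta\le Q$. Lemma~\ref{lem:pivot} with $u=v=1$ and $D=NL$ has $\lambda=\tOm(\Delta)$, which suffices.

Otherwise $N\ge Q$, $w:=Q/(N^2\Delta)<1$ and $N^6\Delta^4\ge\Delta$. If $w\le w_0$, then Lemma~\ref{lem:families}(d) has $\lambda\ge L$, so $Z^*_\Delta\ge1$ is likely. If $w>w_0$, then Lemma~\ref{lem:families}(c) has $\lambda\ge L$. It is then likely that all stable matchings outside the box $(w,w)$ have a pivot. For the box itself, apply Lemma~\ref{lem:pivot} with $D=Nw^2\ge L$. Since $Nw\Delta=Q/N\le1$, its parameter is
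\[
\lambda=\frac c{w^2}\min\Big\{\frac1{Nw^2},\frac\Delta w\Big\}=\frac{c\Delta}{w^3}=\frac{cN^6\Delta^4}{Q^3}.
\]
Hence $\P(Z^*_\Delta\ge1)\ge1-e^{-\lambda}-K^Ce^{-L}=\tOm(p(\Delta))$.

Finally, consider the typical values. The lower bounds on $\DA$ follow from $\P(\DA\le\Delta)=\tO(p(\Delta))$. For the upper bounds take $L=C\log N$. Use Lemma~\ref{lem:families}(d) with $\Delta=QN^{-3/2}$ if $K=N$, and Lemma~\ref{lem:families}(a) with $\Delta=QN^{-2}$ if $K=N+1$. In both cases $\lambda\ge L$ for large $N$.
\end{proof}

\section{Proof of the Regret Upper Bound}
Call a round \emph{good} if all its confidence intervals contain the true means. A union bound over means and sample counts, as in~\cite{basu}, shows that round $t$ is bad with probability at most $4NK/t^2$. The expected number of bad rounds is therefore $O(NK)$.

In a good round, $P(t)$ contains only correct comparisons, so a super-stable matching is stable. Also, an agent ranks its edges $e$ and $f$ whenever its costs for them differ by more than $2r_e(t)+2r_f(t)$. Throughout, $M$ is a stable matching with $\mar(M)=\DA$.

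\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Let $n=\lfloor96\log(T)/\DA^2\rfloor+1$. After $2Kn$ exploration rounds, round-robin has played every edge at least $n$ times. From then until $T$, all radii are below $\DA/4$, so $M$ is super-stable in every good round. The regret is at most $2Kn$ plus the number of bad rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Let $\bar X_e=\max\{X_e,1/K\}$, $\bar Y_e=\max\{Y_e,1/K\}$ and $W_e=\max\{1,K\bar X_e\bar Y_e\}$. In a good round, $W_e(t)\le W_e$. The density bound gives
\[
\E\frac1{W_e}\le\phi^2\int_0^1\!\!\int_0^1\min\Big\{1,\frac1{Kxy}\Big\}\,dx\,dy\le\frac{CL^2}K,
\qquad
\E\frac1{(K\bar X_e)^2}\le\frac{2\phi}K,
\]
and likewise for $\bar Y_e$. By (F1), it is likely that at every agent the sums over incident edges satisfy
\begin{equation}\label{eq:loads}
\sum_f\frac1{W_f}\le CL^2,\qquad\sum_f\big(\bar X_f^{-2}+\bar Y_f^{-2}\big)\le CLK^2 .
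\end{equation}
Fix a market satisfying~\eqref{eq:loads} and Proposition~\ref{prop:hyp}(a). Let $B=C_3\Lambda(\DA^{-2}+K^2)\log T$, with $C_3$ large.

\emph{Step 1: if round $t\le T$ is good and $n_e(t)W_e\ge B$ for all $e$, then $M$ is super-stable for $P(t)$.}
Let $u=\max\{x(M),1/K\}$ and $v=\max\{y(M),1/K\}$, so that $uv\le\Lambda/K$. By assumption, $r_e(t)^2\le6W_e\log(T)/B$. Edges of $G(2u,2v)$, which include those of $M$, have $W_e\le4\Lambda$. They therefore satisfy
\[
r_e(t)<\tfrac18\min\{\DA,1/K\}.
\]
Consider an edge $e=(i,j)\notin M$.
\begin{itemize}
\item Suppose $e\in G(2u,2v)$. At one endpoint, its cost exceeds that of the edge of $M$ by at least $\DA$. That endpoint ranks the two edges correctly.
\item Suppose $X_e>2u$. Then $W_e\le KX_e$ and $X_e>2/K$, so $r_e(t)^2\le6X_e/(C_3K)\le(X_e/16)^2$. The edge of $M$ at $i$ has radius below $1/(8K)\le X_e/16$. The two costs differ by more than $X_e/2$, so user $i$ ranks the two edges correctly.
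\item Suppose $Y_e>2v$. Then $v<1$, so $j$ is matched, and the previous argument applies to arm $j$.
\end{itemize}
In each case an endpoint of $e$ ranks its partner in $M$ strictly higher. This proves Step~1.

\emph{Step 2: there are at most $CL^2B$ good greedy rounds up to time $T$.}
Let $t^*$ be the last such round. By Step~1, some edge $e$ has $n_e(t^*)W_e<B$. In every good greedy round $t\le t^*$ we thus have $n_e(t)W_e(t)<B$. The greedy scan keeps either $e$ or an earlier edge that meets $e$. So it plays some edge $f$ at an endpoint of $e$ with $n_f(t)W_f(t)<B$. Charge the round to $f$.

If $n_f(t)\ge96(\bar X_f^{-2}+\bar Y_f^{-2})\log T$, then $2r_f(t)\le\frac12\min\{\bar X_f,\bar Y_f\}$. In a good round this gives $W_f(t)\ge W_f/4$, so a charge requires $n_f(t)<4B/W_f$. Each charge increases $n_f$. Hence $f$ is charged at most
\[
1+4B/W_f+96(\bar X_f^{-2}+\bar Y_f^{-2})\log T
\]
times. Summing over the edges at the two endpoints of $e$ and using~\eqref{eq:loads} proves Step~2.

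The number of exploration rounds is at most one more than twice the number of greedy rounds. Good rounds without exploration are stable. The expected regret is therefore at most $CL^2B+CNK\le CL^5(\DA^{-2}+K^2)\log T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
Take $L=C\log(KT)$ in (ii), so that its event fails with probability at most $1/T$. Since regret never exceeds $T$,
\[
\BR(T)=\tO\big(\E\min\{T,\DA^{-2}\}+\min\{T,K^2\}\big).
\]
The second term is at most $\mathcal R(N,K,T)$: use $K^2\le N^3$ if $K=N$, and $\min\{T,K^2\}\le K\sqrt T$ otherwise. For the first term, $\DA\le1$ and Theorem~\ref{thm:gap} give
\begin{equation}\label{eq:integral}
\E\min\{T,\DA^{-2}\}=1+\int_1^T\P(\DA\le t^{-1/2})\,dt=\tTh\Big(1+\int_1^Tp(t^{-1/2})\,dt\Big)=\tTh(\mathcal R(N,K,T)).
\end{equation}
Here $p(t^{-1/2})$ is $\min\{1,N^6t^{-2}+t^{-1/2}\}$ if $K=N$, and $\min\{1,NKt^{-1/2}\}$ otherwise.
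\end{proof}

\section{Proofs of the Regret Lower Bounds}
\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Fix the internal randomness of the policy. Draw in advance $t$ rewards for each of the $2NK$ means, and call this table $\omega$. Then $m(t)$ is a function of $\omega$. Let $\theta$ be the vector of means, and $f(\theta,\omega)$ the joint density. Let $\mathcal H$ be the event that each of the $2NK$ sample averages is within $\sqrt{2L/t}$ of its mean. Then $\P(\mathcal H^c)\le4NKe^{-L}$.

Suppose that $(\theta,\omega)\in\mathcal H$ and that $\theta'$ is obtained by exchanging two means $\theta_1,\theta_2$ with $|\theta_1-\theta_2|\le\Delta$. Let $\hat\theta_1,\hat\theta_2$ be their sample averages. The Gaussian log-likelihood ratio of $\theta$ to $\theta'$ is
\[
t(\theta_1-\theta_2)(\hat\theta_1-\hat\theta_2)\le t\Delta\big(\Delta+2\sqrt{2L/t}\big)\le4 .
\]
The ratio of prior densities is at most $\phi^4$. So $f(\theta,\omega)\le e^4\phi^4f(\theta',\omega)$.

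Now fix $\omega$, and with it $M=m(t)$. Fix a pair $(i,j)\notin M$ and one of its endpoints that is matched in $M$. The exchange in the definition of a pivot at that endpoint is a fixed transposition of two coordinates of $\theta$, so it preserves Lebesgue measure. It maps the markets in which $M$ is stable and $(i,j)$ is such a pivot into the markets in which $(i,j)$ is the only blocking pair of $M$.

Integrate over $\theta$ and $\omega$, and sum over all pairs and both endpoints. This gives
\[
\E\big[Z_\Delta(m(t))\mathbf 1\{m(t)\text{ is stable}\}\mathbf 1_{\mathcal H}\big]
\le2e^4\phi^4\sum_{i,j}\P\big((i,j)\text{ is the only pair blocking }m(t)\big).
\]
The events on the right are disjoint, and each implies that $m(t)$ is unstable. On $\mathcal H^c$, use $Z_\Delta\le2NK$.
\end{proof}

Let $\mathcal F$ be a family of stable matchings that depends on the market. Let $Z_{\mathcal F}$ be the minimum of $Z_\Delta$ over $\mathcal F$, with value $\infty$ if $\mathcal F$ is empty. An unstable matching is not in $\mathcal F$. So for $\Delta\le1/\sqrt{tL}$ and $\lambda>0$, Lemma~\ref{lem:swap} and Markov's inequality give
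\begin{align}
\P(Z_{\mathcal F}\ge1)&\le C\,\P(m(t)\notin\mathcal F)+K^Ce^{-L},\label{eq:miss}\\
\P(m(t)\in\mathcal F)&\le\P(Z_{\mathcal F}\le\lambda)+(C+K^Ce^{-L})/\lambda.\label{eq:hit}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $L=C\log(KT)$ with $C$ large, and $\Delta=1/\sqrt{TL}$. Let $\mathcal F$ be the set of all stable matchings. We have $p(\Delta)\ge L^{-2}p(T^{-1/2})$, and the error term in~\eqref{eq:miss} is negligible. By Theorem~\ref{thm:gap} and~\eqref{eq:miss}, every round $t\le T$ is unstable with probability $\tOm(p(T^{-1/2}))$. Hence
\[
\BR(T)=\tOm\big(T\,p(T^{-1/2})\big).
\]
For $K>N$ this is $\tOm(\min\{T,NK\sqrt T\})$. For $K=N$ it is $\tOm(\sqrt T)$, and the same bound for the first $\min\{T,N^3\}$ rounds gives $\tOm(\min\{T,N^3\})$. The larger of these two is $\tOm(\mathcal R(N,N,T))$. The formula for the optimal regret now follows from Theorem~\ref{thm:upper}(iii) and~\eqref{eq:integral}.

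For the last claim take $\mathcal F=\{M^U\}$. Lemma~\ref{lem:families}(b) gives $\P(Z_{\mathcal F}\ge1)=\tOm(\min\{1,N^2/\sqrt T\})$. Sum~\eqref{eq:miss} over $t\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Take $\Delta=1/\sqrt{tL}$ and $L=C\log K$, with $C$ so large that all error terms $K^Ce^{-L}$ are at most $1/K$. If $N<2\Lambda$, then $1/N=\tOm(1)$ and the claims are trivial. Otherwise, apply~\eqref{eq:hit} to a family from Lemma~\ref{lem:families}, with the value of $\lambda$ given there. Since $e^{-\lambda}\le1/\lambda$,
\[
\P(m(t)\in\mathcal F)\le\frac{CL}\lambda+\frac1K=\tO\Big(\frac{\sqrt t}\beta+\frac1N\Big).
\]
Cases (a), (d) and (b) give~\eqref{eq:s0}, \eqref{eq:s1} and~\eqref{eq:s3}, respectively. Case (c) gives~\eqref{eq:s2} for $w\ge w_0$. For $w<w_0$ we have $N^2w=\tO(N^{3/2})$, so~\eqref{eq:s2} follows from~\eqref{eq:s1}.
\end{proof}

\end{document}
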